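# Moment stability is undecidable for linear piecewise-deterministic Markov processes with three families of random discrete events

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider processes whose state follows a linear flow and is reset at the events of several independent renewal processes. With one non-exponential family of events, an eigenvalue test tells whether the moments stay finite. We prove that with three families no algorithm can do so. Suppose the intervals between events have density $\frac12\sin t$ on $[2\pi,3\pi]$. Then there are fixed rational matrices $A_0,A_1,J_1,J_2,J_3$ such that mean-square stability of the flow $A_0+\lambda A_1$ with resets $J_j$ is an undecidable property of the integer $\lambda$. The same holds for any three rational histogram densities supported away from zero, if the flow matrix may contain rational multiples of $\pi$. In both settings, boundedness of the mean and of the second-order moments under forcing is also undecidable. A second result covers every bounded, piecewise continuous density other than the exponential. When the number of families is part of the input and one Poisson family is allowed, it is NP-hard even to distinguish exponential decay of the second moment from exponential growth. Decidability for two non-exponential families remains open.

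## I. INTRODUCTION

Piecewise-deterministic Markov processes (PDMPs) [1] describe differential equations that are interrupted at random times. Examples include control loops closed over communication links and molecular counts in dividing cells. When the flow and the resets are linear, and the event times do not depend on the state, moments of a given order do not involve higher orders. One then expects to be able to tell from the model data whether the moments are finite.

This expectation is met when at most one family of events has memory. Antunes, Hespanha and Silvestre [2] gave eigenvalue tests for a single renewal process. Soltani and Singh [3] added a Poisson family and obtained finiteness conditions and closed formulas for the first two stationary moments (see also [4]). They left several generally-distributed families for future work. The closest result for that case is [5], where mean-square stability is characterized by the spectral radius of an integral operator. That operator acts on a function space, so the characterization is not a finite test.

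Here we show that no finite test exists. Three families, with one explicit density or with any rational histogram densities supported away from zero, can make the second moment simulate an arbitrary computation. Undecidability is known for worst-case switching [6], [7], stochastic hybrid automata with guards [8], stochastic timed games [9], and nonlinear Hawkes processes [10]. Each of those models has either an adversary or a state that influences the events. The present model has neither: its state is a linear function of the initial condition, and its three timers run independently of everything else. We also show that, with many families, every bounded, piecewise continuous, non-exponential density leads to an NP-hard problem.

Three ideas in the proofs have precedents. Integer exponents encode an undecidable problem for linear partial differential equations in [11]. Restarting a computation to exploit a tiny acceptance probability is familiar from probabilistic automata [12]. Amplifying a correlation until it encodes a hard optimization problem is standard for spin systems [13]. We first describe the model, then state the results, and finally discuss the example of uniformly distributed intervals.

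## II. MODEL FORMULATION

The model has three components.

1. **Continuous dynamics.** Between events, the state $\mathbf x\in\mathbb R^n$ obeys
$$\dot{\mathbf x}=A\mathbf x. \tag{1}$$

2. **Families of events.** There are $m$ independent renewal processes. The intervals of family $j$ are independent with density $f_j$, and a timer $\boldsymbol\tau_j$ records the time since its last event. An exponential density gives a Poisson family. Simultaneous events have probability zero.

3. **Resets.** At an event of family $j$,
$$\mathbf x\mapsto J_j\mathbf x+R_j+\boldsymbol\xi, \tag{2}$$
where $J_j$ and $R_j$ are constant and $\boldsymbol\xi$ is noise, drawn independently at each event.

The *homogeneous system* has $R_j=0$ and $\boldsymbol\xi=0$. It is *mean-square stable* if there are $C,c>0$ such that
$$\langle|\mathbf x(t)|^2\rangle\le Ce^{-ct}|\mathbf x(0)|^2 \tag{3}$$
for all initial states and timers, where $\langle\cdot\rangle$ denotes expectation. The *noisy system* has $R_j=0$ and standard Gaussian $\boldsymbol\xi$, and starts with the state and all timers at zero.

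The undecidability results hold under either of two assumptions.

- **(S)** Every $f_j$ equals $\frac12\sin t$ on $[2\pi,3\pi]$ and zero elsewhere.
- **(H)** Every $f_j$ is a histogram with finitely many bins, rational edges and heights, and compact support in $(0,\infty)$. The histograms may differ.

## III. LIMITS ON DERIVING STATISTICAL MOMENTS

### A. A fixed number of families

We use counter machines [14] in the following form. A configuration is a pair $(q,k)$, where $q$ lies in a finite set $Q$ and $k\in\mathbb N^{m-1}$. Unless $q$ is the halting state $q_h$, the next configuration is
$$q'=\Delta(q,\operatorname{sgn}k),\qquad k'=k+D(q'). \tag{4}$$
Here $\operatorname{sgn}k\in\{0,1\}^{m-1}$ records which counters are nonzero, and $D(q')\in\mathbb Z^{m-1}$.

The run starts at $(q_0,0)$, with $D(q_0)=0$. Its first step loads the input $\lambda\in\mathbb N$ by entering a state $q_1\ne q_h$ with $D(q_1)=(\lambda,0,\dots,0)$. Nothing else depends on $\lambda$. The counters stay nonnegative and are emptied before halting. Every counter machine can be put in this form.

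**Theorem 1.** *Let $m\ge2$, assume (S) or (H), and fix a machine with $m-1$ counters. One can compute rational matrices $J_1,\dots,J_m$ and matrices $A_0,A_1$, with entries in $\mathbb Q$ under (S) and in $\mathbb Q+\pi\mathbb Q$ under (H), that have the following properties. Put $A=A_0+\lambda A_1$, and let $L\le\infty$ be the running time on input $\lambda$.*

*(a) If $L<\infty$, the homogeneous system is mean-square stable and the noisy system has bounded second-order moments.*

*(b) If $L=\infty$, the homogeneous system with zero initial timers has an initial state for which $\inf_t\langle|\mathbf x(t)|^2\rangle>0$.*

*(c) For some $c_0>0$ independent of $\lambda$, the noisy system satisfies $\langle|\mathbf x(t)|^2\rangle\ge c_0t-1$ for $0\le t\le c_03^L$.*

In outline, we divide time into rounds and mark one event $\theta_j$ of each family per round. Counter values are represented by the frequencies $k_j$ in the observable $\prod_{j<m}e^{\mathrm i\omega k_j(\theta_j-\theta_m)}$. Oscillators in the flow shift these frequencies, and averaging over a weighted interval tests a frequency for zero.

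The main obstacle is that the timers cannot be stopped, so each fires a random number of times while waiting for the others. We cancel this effect exactly by one compensating interval. The observables along the run then telescope into a Lyapunov function. It is a martingale if the machine runs forever, and it contracts if the machine halts. Appendices A–C give the details.

**Theorem 2.** *Assume (S) or (H). For $m=3$ there is a family $A=A_0+\lambda A_1$ as in Theorem 1, with fixed dimension and fixed reset matrices, such that:*

*(a) no algorithm decides from $\lambda$ whether the homogeneous system is mean-square stable, or whether the noisy system has bounded second-order moments;*

*(b) no computable function of $\lambda$ bounds $\sup_t\langle|\mathbf x(t)|^2\rangle$ for the noisy system at every stable $\lambda$.*

*There is also such a family, with deterministic affine resets, for which boundedness of the mean is undecidable. For $m=4$, the set of stable $\lambda$ can be any recursively enumerable subset of $\mathbb N$.*

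*Proof.* For each recursively enumerable set $\mathcal S$, some two-counter machine halts on input $2^r$ exactly when $r\in\mathcal S$ [14, Ch. 14]. Take $\mathcal S$ undecidable and apply Theorem 1 to obtain (a). By Theorem 1(c), a computable bound as in (b) would bound the running time of every halting run, and so decide $\mathcal S$.

For the mean, consider the matrix-valued state with
$$\dot Y=AY+YA^\top,\qquad Y\mapsto J_jYJ_j^\top+I_n,\qquad Y(0)=0,$$
and zero initial timers. After vectorization this has the form (1)–(2). Its mean equals $\langle\mathbf x\mathbf x^\top\rangle$ for the noisy system.

Finally, a third counter lets the machine convert $r$ to $2^r$, which gives the statement for $m=4$. ∎

The difficulty does not come from arithmetic with $\pi$. For the matrices constructed here, $\langle e^{AT}\otimes e^{AT}\rangle$ has entries in $\mathbb Q(\pi)$, where signs are decidable. The one-family eigenvalue test can therefore be carried out exactly on the same kind of data.

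### B. Many families with a general density

The preceding systems use particular densities and lie on or near the stability boundary. The next result has neither restriction, at the price of letting $m$ grow.

**Theorem 3.** *Fix a bounded, piecewise continuous density $f$ on $[0,\infty)$ that is not exponential. Consider homogeneous systems with $A=0$, nonnegative integer reset matrices, one Poisson family of integer rate, and any number of families with density $f$. It is NP-hard to distinguish the following cases:*

*(a) the bound (3) holds with $c=1$;*

*(b) $\limsup_{t\to\infty}t^{-1}\log\langle|\mathbf x(t)|^2\rangle\ge1$ for some initial state, with zero initial timers.*

The proof shows that every such density lets a pair of timers retain some information about one bit. Many pairs retain it reliably, which allows a small system to check a large Boolean formula. See Appendix D.

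For comparison, suppose all families are Poisson, with rational rates $h_j$ and rational matrices. Then $\Sigma=\langle\mathbf x\mathbf x^\top\rangle$ obeys the well-known equation
$$\dot\Sigma=A\Sigma+\Sigma A^\top+\sum_jh_j(J_j\Sigma J_j^\top-\Sigma),$$
whose stability can be tested in polynomial time. Thus, unless P = NP, the exponential is the only bounded, piecewise continuous density that admits a general polynomial-time test.

## IV. UNIFORMLY DISTRIBUTED INTERVALS

Uniform intervals model a periodic communication link with jitter, and they display the mechanism simply. Let $T$ be uniform on $[1,2]$ and put $U=T-\frac32$. For integers $k\neq0$,
$$\langle e^{2\pi\mathrm ikT}\rangle=0,\qquad
\langle Ue^{2\pi\mathrm ikT}\rangle=\frac1{2\pi\mathrm ik},\qquad
\Big\langle\Big(\frac1{24}-\frac{U^2}2\Big)e^{2\pi\mathrm ikT}\Big\rangle=\frac1{(2\pi\mathrm ik)^2}.$$
At $k=0$ the three values are $1,0,0$. The first weight is a zero test and the second is a nonzero test. The third makes one interval act, at every integer frequency, exactly like two intervals carrying the second weight. Identities of this last kind synchronize the timers.

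Assumption (H) includes the uniform density on $[1-\varepsilon,1+\varepsilon]$ for every rational $0<\varepsilon<1$. Theorem 2 therefore holds with arbitrarily small jitter. More generally, histograms satisfying (H) are dense in $L^1$ among all interval densities. Any three densities are thus arbitrarily close to three for which stability is undecidable.

## V. CONCLUSION

The explicit finiteness conditions for one generally-distributed family have no algorithmic extension to three, even in a fixed dimension with one integer parameter. That dimension is large and we have not tried to reduce it. The results do not exclude exact formulas for structured models, such as the scalar protein model of [3]. With two families our construction supplies only one counter, and decidability in that case remains open.

## APPENDIX

### A. Weights for the intervals

Under (H), rescale time so that all bin edges are integers. This only multiplies $A$ by a rational number. Put $\omega_0=\omega=2\pi$ under (H), and $\omega_0=1$, $\omega=4$ under (S). Write $e_k(t)=e^{\mathrm i\omega kt}$.

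A *weight* is a polynomial over $\mathbb Q(\mathrm i)$ in $t$ and $e^{\pm\mathrm i\omega_0t}$, or in two such sets of variables. In this appendix $T,T',T_1,T_2,\dots$ are independent with one of the densities $f=f_j$. Weights inside brackets are evaluated at $T$ or $(T,T')$ unless stated otherwise.

**Lemma 1.** *Given $K\ge2$, one can compute one-variable weights $\alpha,\beta_1,\dots,\beta_K$ and two-variable weights $g^z_\nu$, for $1\le\nu<K$ and $z\in\{0,1,*\}$, with these properties.*

*(a) On the support, $\alpha\ge1$ and $|\beta_l|=1$. The number $\mu=\langle\alpha^2\rangle$ is rational, and $g^*_\nu$ is symmetric.*

*(b) $\langle\overline{g^z_\nu}\,g^{z'}_\nu\rangle\in\mathbb Q(\mathrm i)$ when $z,z'\in\{0,1\}$ or $z=z'=*$.*

*(c) For every stopping time $1\le\nu<K$ of $(T_l)$,*
$$\Big\langle\prod_{l\le\nu}\alpha(T_l)^2\beta_l(T_l)\cdot g^z_\nu(T_{\nu+1},T_{\nu+2})\,e_k(T_1+\dots+T_{\nu+2})\Big\rangle=\rho^z(k), \tag{5}$$
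*where $\rho^z$ does not depend on the stopping time. Moreover, $\rho^*(k)>0$ for all $k\in\mathbb Z$. For $k\ge0$ and $z\in\{0,1\}$, $\rho^z(k)$ is positive if $z=\operatorname{sgn}k$ and zero otherwise.*

*Proof.* Put $c_l(k)=\langle\alpha^2\beta_le_k\rangle$. We shall make these numbers nonzero, and find weights $h^z$ and $p_\nu$ with
$$\langle p_\nu e_k\rangle=\prod_{l=\nu+1}^Kc_l(k)\qquad(k\in\mathbb Z). \tag{6}$$
Set $g^z_\nu(t,t')=p_\nu(t)h^z(t')$, averaged over the two orders of the arguments when $z=*$.

The products $\prod_{l\le r}(\alpha^2\beta_le_k)(T_l)/c_l(k)$ form a martingale of mean one. Conditioning on the intervals up to $\nu$ and applying optional stopping gives (5), with
$$\rho^z(k)=\langle h^ze_k\rangle\prod_{l=1}^Kc_l(k).$$

*Case (H).* Let $f^{(r)}$ be the height on $(r,r+1)$. For $p\in\mathbb Q[t]$,
$$\langle pe_k\rangle=\int_0^1\Big(\sum_rf^{(r)}p(s+r)\Big)e_k(s)\,ds.$$
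The map $p\mapsto\sum_rf^{(r)}p(\cdot+r)$ preserves degree and leading coefficient, so it is a bijection of $\mathbb Q[t]$. Hence the sequences $(\langle pe_k\rangle)_k$ are exactly the Fourier coefficient sequences of rational polynomials on $[0,1]$.

This class contains the indicator $\delta$ of $k=0$. It is closed under rational linear combinations and under conjugation, which corresponds to $s\mapsto1-s$. It is also closed under products, because the circular convolution
$$\int_0^sp(r)\tilde p(s-r)\,dr+\int_s^1p(r)\tilde p(s+1-r)\,dr$$
is again a rational polynomial.

Take $\alpha(t)=t$ and $\beta_l=1$, so that all $c_l$ equal one sequence $c$. Then $c(0)>0$, and $\operatorname{Re}c(k)=1/(2\pi^2k^2)>0$ for $k\ne0$. Choose polynomials $p_\nu,h^*,h^0,h^1$ with the respective sequences
$$c^{K-\nu},\qquad\bar c^K,\qquad\bar c^K\delta,\qquad\bar c^K(1-\delta).$$
This proves (c). Parts (a) and (b) hold because $T\ge1$ and all moments of $T$ are rational.

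*Case (S).* For integers $r$,
$$\langle e^{2\mathrm irT}\rangle=\phi(r):=\frac1{1-4r^2}=\frac14\Big(\frac1{r+\frac12}-\frac1{r-\frac12}\Big). \tag{7}$$
Take $\alpha=1$ and $\beta_l(t)=-e^{2\mathrm i(2l+1)t}$. Then $c_l(k)=-\phi(2k+2l+1)>0$.

As a rational function of $r=2k$, the right side of (6) has only simple poles, all at half-integers, and is $O(r^{-2})$. Its residues are rational and sum to zero. By (7) it is a finite sum $\sum_sa_s\phi(r+s)$, with $s\in\mathbb Z$ and $a_s\in\mathbb Q$. So $p_\nu(t)=\sum_sa_se^{2\mathrm ist}$ satisfies (6).

Choose $h^*=-e^{2\mathrm it}$, $h^0=\sin t$ and $h^1=e^{2\mathrm it}-e^{-2\mathrm it}$. The respective values of $\langle h^ze_k\rangle$ are
$$-\phi(2k+1),\qquad\tfrac\pi4\delta(k),\qquad\phi(2k+1)-\phi(2k-1),$$
and these have the required signs. The reflection $t\mapsto5\pi-t$ gives $\langle\overline{h^0}h^1\rangle=0$. All other inner products in (b) involve only even frequencies and are rational by (7). ∎

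**Lemma 2.** *Given a positive definite Hermitian matrix $S$ over $\mathbb Q(\mathrm i)$, one can compute a row vector $\gamma(t,t')$ of antisymmetric weights with $\langle|\gamma y|^2\rangle=y^\dagger Sy$ for all $y$.*

*Proof.* Write $y^\dagger Sy=\sum_rs_r|\ell_ry|^2$, with positive rationals $s_r$ and rows $\ell_r$ over $\mathbb Q(\mathrm i)$. The functions $e_l(t)-e_l(t')$, $l\ge1$, are linearly independent on the support and have rational inner products. Gram–Schmidt without normalization gives infinitely many orthogonal antisymmetric weights with rational squared norms.

On the $\mathbb Q(\mathrm i)$-span of any two of them, the squared norm is a positive definite rational quadratic form in four variables. Such a form represents every positive rational, because every indefinite rational form in five variables has a nontrivial rational zero (Meyer's theorem [15, Ch. IV]). Using disjoint pairs, we find by search orthogonal weights $\gamma_r$ with $\langle|\gamma_r|^2\rangle=s_r$. Take $\gamma=\sum_r\gamma_r\ell_r$. ∎

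### B. Simulating the machine

**Rounds.** Let all supports lie in $[a,b]$, with $a\ge1$. Given the end $\sigma_N$ of round $N$, let the *mark* $\theta^{N+1}_j$ be the time of the third event of family $j$ strictly after $\sigma_N$. Set $\sigma_{N+1}=\max_j\theta^{N+1}_j$. With zero initial timers we start from $\sigma_0=0$ and $\theta^0=0$.

Each round lasts between $2a$ and $3b$. Fix an integer $K>3b/a+1$, so that each family fires fewer than $K$ times per round.

Let $\mathcal F_N$ be generated by the event times of each family up to its own mark $\theta^N_j$. Let $T_{j,1},T_{j,2},\dots$ be the intervals following that mark. Whether the marks are the events numbered $\iota_1,\dots,\iota_m$ depends only on the first $\iota_j$ events of each family $j$. Hence, given $\mathcal F_N$, the $T_{j,l}$ are independent with densities $f_j$.

Define
$$\nu_j=\min\{r:\theta^N_j+T_{j,1}+\dots+T_{j,r}>\sigma_N\}.$$
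Given $\mathcal F_N$, this is a stopping time of the $j$th sequence alone. Also $1\le\nu_j<K$, and
$$\theta^{N+1}_j-\theta^N_j=T_{j,1}+\dots+T_{j,\nu_j+2}. \tag{8}$$
We call the first $\nu_j$ of these the *waiting intervals* and the last two the *final intervals*.

**The recursion.** Apply Lemma 1 to each family, and put
$$\Lambda=\prod_j\prod_{l\le\nu_j}\alpha(T_{j,l}),\qquad
\Theta=\prod_j\prod_{l\le\nu_j}\beta_l(T_{j,l}),\qquad
G_z=g^*_{m,\nu_m}\prod_{j<m}g^{z_j}_{j,\nu_j}.$$
Here $z\in\{0,1\}^{m-1}$, and each $g$ is evaluated at the final intervals of its family. For $k\in\mathbb Z^{m-1}$ let
$$E_k(\theta)=\prod_{j<m}e_{k_j}(\theta_j-\theta_m).$$

We update a complex vector $y=(u,(v_q)_{q\in Q})$ once per round. Write $y,\theta$ for the values at round $N$ and $y',\theta'$ for those at round $N+1$. We assume that $y$ is $\mathcal F_N$-measurable. Define $\tilde y$ by $\tilde u=u$ and $\tilde v_q=E_{D(q)}(\theta)v_q$. Define the random linear map $B$ by
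$$(B\tilde y)_u=u,\qquad(B\tilde y)_{q_h}=0,\qquad(B\tilde y)_q=\Theta\sum_zG_z\tilde v_{\Delta(q,z)}\quad(q\ne q_h).$$

Averaging over the final intervals turns $|B\tilde y|^2$ into $\tilde y^\dagger M_\nu\tilde y$. By Lemma 1, the matrix $M_\nu$ depends only on $\nu=(\nu_j)$ and has entries in $\mathbb Q(\mathrm i)$. Let $H$ be the positive definite matrix with
$$y^\dagger Hy=|y|^2-\operatorname{Re}(\bar uv_{q_0}),$$
and write $\mu^\nu=\prod_j\mu_j^{\nu_j}$. Choose a rational $\epsilon>0$ so small that the finitely many matrices
$$S_\nu=\tfrac12\big(\mu^{-\nu}H-\epsilon^2M_\nu\big) \tag{9}$$
are positive definite, and that for all $k\in\mathbb N^{m-1}$,
$$0<w(k):=\epsilon^2\rho^*_m\Big(-\sum_{j<m}k_j\Big)\prod_{j<m}\rho_j^{\operatorname{sgn}k_j}(k_j)\le\tfrac13.$$
The second requirement can be met effectively, because the weights in (5) are bounded on the support.

Apply Lemma 2 to $S_\nu$, and evaluate the resulting row $\gamma_\nu$ at the final intervals of family $m$. Put $\zeta=\gamma_\nu\tilde y$. Let $\hat y$ have $u=v_{q_h}=1$ and all other entries zero. The update is the linear map
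$$y'=\Lambda\,(\epsilon B\tilde y+\zeta\hat y). \tag{10}$$

**Moment identities.** Below, $\langle\cdot\rangle_N$ denotes expectation given $\mathcal F_N$. Exchanging the two final intervals of family $m$ preserves the conditional law. It fixes $\Lambda$, $B$ and $\theta'$, and changes the sign of $\zeta$. Therefore the cross terms between the two summands of (10) have mean zero in every quadratic form whose coefficients are bounded functions of $\theta'$.

Optional stopping gives $\langle\Lambda^2\mu^{-\nu}\rangle_N=1$. Using (9), $|\hat y|^2=2$ and $D(q_0)=0$, we get
$$\langle|y'|^2\rangle_N=\big\langle\Lambda^2\,\tilde y^\dagger(\epsilon^2M_\nu+2S_\nu)\tilde y\big\rangle_N=|y|^2-O_{q_0,0}(y,\theta), \tag{11}$$
where
$$O_{q,k}(y,\theta):=\operatorname{Re}\big(\bar uv_qE_k(\theta)\big).$$

Let $q\ne q_h$ and $k\in\mathbb N^{m-1}$. Since $\hat y_q=0$,
$$\langle O_{q,k}(y',\theta')\rangle_N=\epsilon^2\operatorname{Re}\sum_z\bar u\,\tilde v_{\Delta(q,z)}E_k(\theta)\,\big\langle\Lambda^2\Theta G_zE_k(\theta'-\theta)\big\rangle_N.$$
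By (8), the last expectation is a product of $m$ factors of the form (5). Only $z=\operatorname{sgn}k$ survives. With $(q',k')$ as in (4), this gives
$$\langle O_{q,k}(y',\theta')\rangle_N=w(k)\,O_{q',k'}(y,\theta). \tag{12}$$

For the halting configuration, only the second summand of (10) contributes:
$$\langle O_{q_h,0}(y',\theta')\rangle_N=\langle\Lambda^2\tilde y^\dagger S_\nu\tilde y\rangle_N\in\big[\eta|y|^2,\ \tfrac34|y|^2\big]. \tag{13}$$
Here $\eta>0$ is the least eigenvalue among the $S_\nu$. The upper bound uses $S_\nu\le\frac12\mu^{-\nu}H$ and $H\le\frac32I$.

**The Lyapunov function.** Let $(q^l,k^l)$, $l=0,1,\dots$, be the run of the machine, including the halting configuration if there is one. Put $W_0=1$ and $W_{l+1}=w(k^l)W_l$, and define
$$V(y,\theta)=|y|^2-\sum_lW_l\,O_{q^l,k^l}(y,\theta).$$
Since $0<W_l\le3^{-l}$ and $|O_{q,k}|\le\frac12|y|^2$,
$$\tfrac14|y|^2\le V\le\tfrac74|y|^2. \tag{14}$$

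By (12), taking expectations shifts the sum by one index, and (11) restores its first term. Writing $V_N=V(y_N,\theta^N)$, we obtain $\langle V_{N+1}\rangle_N=V_N$ if $L=\infty$. If $L<\infty$, we must also subtract $W_L$ times (13). With the convention $W_\infty=3^{-\infty}=0$, both cases give
$$(1-3^{1-L})\,V_N\le\langle V_{N+1}\rangle_N\le\big(1-\tfrac47\eta W_L\big)V_N. \tag{15}$$

### C. Proof of Theorem 1

**Realization by constant matrices.** Record the families that fire during a round as a word over $\{1,\dots,m\}$. A word is *complete* if every letter occurs at least three times and no proper prefix has this property. A *mode* is a pair $(\mathsf w,\mathsf w')$ in which $\mathsf w$ is complete, some letter occurs fewer than three times in $\mathsf w'$, and no letter occurs more than $K$ times in either word. There are finitely many modes.

An event of family $j$ acts as follows.

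- If $j$ occurs more than $K$ times in $\mathsf w'j$, the state is set to zero.
- Otherwise, if $\mathsf w'j$ is complete, the mode becomes $(\mathsf w'j,\varnothing)$ and (10) is applied.
- Otherwise the mode becomes $(\mathsf w,\mathsf w'j)$ and $y$ is unchanged.

The word $\mathsf w$ determines $\nu$, since $\nu_j$ is the number of occurrences of $j$ in $\mathsf w$ minus two. Every time difference in (10) is, up to sign, a sum of consecutive gaps between events in the two words. The words determine which gaps occur.

Put $\ell=2mK$. For a given mode and letter, the entries of the update matrix are therefore polynomials over $\mathbb Q(\mathrm i)$ in the variables
$$r,\qquad\chi^{\pm1}=e^{\pm\mathrm i\omega_0r},\qquad\tilde\chi^{\pm1}=e^{\pm\mathrm i\lambda\omega r},$$
where $r$ ranges over the last $\ell$ gaps. These polynomials do not depend on $\lambda$. Let $d$ bound the absolute values of all their exponents.

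Let $\varphi_s(r)$ be the vector of monomials $r^{p_1}\chi^{p_2}\tilde\chi^{p_3}$ with $0\le p_1\le sd$ and $|p_2|,|p_3|\le sd$. Let $r_1$ be the time since the last event, and let $r_2,\dots,r_\ell$ be the preceding gaps. With $\mathbf e_{\rm mode}$ the basis vector of the current mode, define
$$X=\mathbf e_{\rm mode}\otimes y\otimes\varphi_\ell(r_1)\otimes\varphi_{\ell-1}(r_2)\otimes\dots\otimes\varphi_1(r_\ell). \tag{16}$$

Between events only $r_1$ changes. Differentiating its monomials gives $\dot X=(A_0+\lambda A_1)X$. After an event that does not set it to zero, the state is
$$\mathbf e_{\rm new\ mode}\otimes y_{\rm new}\otimes\varphi_\ell(0)\otimes\varphi_{\ell-1}(r_1)\otimes\dots\otimes\varphi_1(r_{\ell-1}).$$
Here the exponents attached to $r_s$ have absolute value at most $d+(\ell-s)d$. All such monomials are stored in (16). So the new state is $J_jX$ for a constant matrix $J_j$ over $\mathbb Q(\mathrm i)$. Separating real and imaginary parts gives real matrices with the stated entries.

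All gaps are bounded, and each $\varphi_s$ contains the entry 1. Hence, for a constant $C$ independent of $\lambda$,
$$|y|\le|X|\le C|y|,\qquad|y_{N+1}|\le C|y_N|. \tag{17}$$

Let $\Phi(t,s)$ be the transition matrix of the homogeneous system from just after time $s$ to time $t$. Independence of the noise gives, for the noisy system,
$$\langle|\mathbf x(t)|^2\rangle=\Big\langle\sum_{\text{event times }s\le t}\|\Phi(t,s)\|_F^2\Big\rangle, \tag{18}$$
where $\|\cdot\|_F$ is the Frobenius norm.

**Part (a).** We must treat all initial states and timers. The identities defining $A$ and $J_j$ remain valid when each triple $(r,\chi,\tilde\chi)$ in (16) is given an arbitrary initial value with $r\in[0,1]$ and $|\chi|=|\tilde\chi|=1$. The monomials are linearly independent on this set, so the resulting product vectors span the state space. By linearity it suffices to prove decay from each such vector.

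Let $\sigma_1\le3b$ be the time at which the initial partial word becomes complete. If the state has been set to zero by then, put $y=0$. Define the later rounds as in Appendix B; no letter overflows in them.

The updates at $\sigma_3,\sigma_4,\dots$ involve only actual events and gaps, so they follow (10). All events up to $\sigma_2$ precede every mark $\theta^3_j$. Hence $y_3$ is bounded and $\mathcal F_3$-measurable.

Since $W_L>0$, (14) and (15) give $\langle|y_N|^2\rangle\le C'\kappa^N$ for some $\kappa<1$, uniformly in the initial timers. If $\sigma_N\le t<\sigma_{N+1}$, then $N>t/(3b)-1$. Summing over these $N$ and using (17) proves (3).

Now apply (3) at each event time in (18), using the strong Markov property. Events of one family are at least $a$ apart, so the sum is bounded uniformly in $t$.

**Parts (b) and (c).** Start all timers at zero. Take the initial mode $((12\cdots m)^3,\varnothing)$, with all stored gaps zero. Then (10) holds from $N=0$.

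Fix $N_0\ge0$ and a finite $t$ with $3bN_0\le t\le3^L$. Start the homogeneous system at time $\sigma_{N_0}$ from the vector (16), formed with the current mode and gaps and a fixed unit vector $y_{N_0}$.

Let $N^+$ be the first index with $\sigma_{N^+}>t$. It is a stopping time of $(\mathcal F_N)$, and $N_0<N^+\le t/(2a)+1$. By (15), $(1-3^{1-L})^{-N}V_N$ is a submartingale. Optional stopping and (14) give
$$\langle V_{N^+}\rangle\ge\tfrac14(1-3^{1-L})^{t/(2a)+1}.$$
Because $L\ge2$, $a\ge1$ and $t\le3^L$, the right side is at least a positive absolute constant.

By (17), $|y_{N^+}|\le C|X(t)|$ and the starting vector has norm at most $C$. It follows that
$$\langle|X(t)|^2\rangle\ge c_1,\qquad\langle\|\Phi(t,\sigma_{N_0})\|_F^2\rangle\ge c_1,$$
with $c_1>0$ independent of $\lambda$, $N_0$ and $t$.

Taking $N_0=0$ and $L=\infty$ proves (b). Keeping only the times $\sigma_{N_0}$ with $1\le N_0\le t/(3b)$ in (18) gives $\langle|\mathbf x(t)|^2\rangle\ge c_1\lfloor t/(3b)\rfloor$ for $t\le3^L$. Undoing the time rescaling proves (c). ∎

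### D. Proof of Theorem 3

Notation in this appendix is independent of Appendices A–C. Constants in the reduction may depend on $f$.

**Memory of a non-exponential density.** Take $f$ right-continuous. The renewal density $\psi=\sum_{l\ge1}f^{*l}$ is locally bounded and equals $f+f*\psi$, where $f*\psi$ is continuous. So $\psi$ is right-continuous and piecewise continuous. Since $f>0$ on some interval, $\psi>0$ on a half-line $[t_0,\infty)$ with $t_0>0$.

We claim that for some $t_1,t_3\ge t_0$ and $t_2>0$,
$$\psi(t_2)\,\psi(t_1+t_2+t_3)\ne\psi(t_1+t_2)\,\psi(t_2+t_3). \tag{19}$$
Suppose not. For $s,t\ge t_0$, the ratio $\psi(t+s)/\psi(t)$ is then unchanged when $t$ increases by at least $t_0$, so it is independent of $t$. By symmetry, $\psi(t+s)=\psi(t)\psi(s)/C$ for a constant $C$. Right-continuity gives $\psi(t)=Ce^{\gamma t}$ on $[t_0,\infty)$, and equality in (19) extends this to all $t>0$. The Laplace transform of $f$ is then $\hat\psi/(1+\hat\psi)=C/(s-\gamma+C)$. So $f$ is exponential, a contradiction.

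Put $P=t_1+t_2+t_3$ and
$$w_0=\psi(t_1)\psi(t_2)\psi(t_3)\psi(P),\qquad w_1=\psi(t_1)\psi(t_2+t_3)\psi(t_1+t_2)\psi(t_3).$$
By increasing the $t_i$ slightly, we may assume that they are rational, that $\psi$ is continuous at all these arguments, and that $w_0\ne w_1$. Let $e\in\{0,1\}$ index the larger value. Choose rationals
$$w_{1-e}<\tilde w<\underline w<w_e<\overline w\qquad\text{with}\qquad\vartheta:=\overline w^{26}\tilde w/\underline w^{27}<1.$$

**The system.** Consider 3-CNF formulas with $E$ clauses, each with exactly three literals. It is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $E/9$ clauses [16].

Give each occurrence of a variable $9K$ pairs of families, where $K$ is a constant chosen below. There are $M=27KE$ pairs. Label the members of each pair 0 and 1.

Let $\delta=1/(\kappa M)$, where the constant $\kappa$ is a large multiple of the denominators of the $t_i$. The Poisson family has rate $\ell/\delta$, for an integer $\ell\ge4$ chosen below. Every $\ell$ of its events end a *slot*, and every $P/\delta$ slots end a *period*. Three groups of slots in each period are monitored; they are disjoint for large $\kappa$.

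- The $M$ *write slots* follow slot $t_1/\delta$. There is one per pair, grouped by clause.
- The $M$ *read slots* follow slot $(t_1+t_2)/\delta$. There is one per pair, grouped by variable.
- The last $2M$ slots are *closing slots*, one per family.

A *guess* consists of a satisfying local assignment for each clause, together with a global assignment. There are at most $G=64^E$ guesses. Let $b$ and $b'$ be the local and global values of the occurrence attached to a pair. The guess *succeeds* in a period if, for every pair, member $b$ fires in the write slot, member $b'+e\bmod2$ fires in the read slot, and both members fire in their closing slots. Call the pair *consistent* if $b=b'$.

A nondeterministic automaton with $O(\ell P/\delta)$ states checks success. It stores the Poisson count within the period, the value guessed for the current clause or variable, and whether the required family has fired in the current slot. It branches at the start of each clause or variable, and discards a run that misses a required event. Its surviving runs through a period correspond bijectively to the successful guesses.

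Use the 0–1 transition matrices of this automaton as resets, and multiply the transition that ends a period by an integer $\Gamma$. Starting from the initial automaton state, the state after $N$ periods is $\Gamma^NZ_N$ times that basis vector. Here $Z_N\le G^N$ counts the successful sequences of guesses.

**Probability of success.** Condition on the Poisson events. Call a period *regular* if all its slots have lengths in $[(1-\eta)\delta,(1+\eta)\delta]$, where $\eta\le\frac12$.

Given a renewal at time $s$, the expected number of events in a later slot $I$ is $\int_I\psi(t-s)\,dt$. Given at least one event there, the expected number is at most $1+\int_0^{|I|}\psi$. So the probability of an event in $I$ lies between
$$\frac{\int_I\psi(t-s)\,dt}{1+\int_0^{|I|}\psi}\qquad\text{and}\qquad\int_I\psi(t-s)\,dt. \tag{20}$$

For a fixed sequence of guesses, apply (20) successively at the first event in each required slot. Each pair contributes four factors per period. If this period and the preceding one are regular, the four lags are within $O(\eta+1/\kappa)$ of the arguments in $w_e$ for a consistent pair, and of those in $w_{1-e}$ otherwise.

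We can therefore fix $\eta$ and $\kappa$, independently of the formula, so that the following bounds hold. A consistent pair contributes between $\delta^4\underline w$ and $\delta^4\overline w\le1$. An inconsistent pair contributes at most $\delta^4\tilde w$. With zero initial timers, the same bounds apply to a regular first period.

If the formula is satisfiable, one guess has all pairs consistent, and contributes at least $W_+=(\delta^4\underline w)^M$ per period. In the other case every guess has at least $KE=M/27$ inconsistent pairs, and contributes at most $W_-=\vartheta^{KE}W_+$.

By Chernoff's bound, a period is irregular with probability at most $2(P/\delta)e^{-\ell\eta^2/4}$. Choose $\ell=O(M\log M)$ to make this at most $W_-^4/2$. Fix an integer $\Pi\ge2\exp(2P)$, and choose $K$ so that
$$4\Pi^2\,64^2\,\vartheta^K<1. \tag{21}$$
Finally, choose a power of two $\Gamma$ with $\Pi\le\Gamma^2W_+<4\Pi$. The whole system can be written down in polynomial time.

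**Satisfiable formulas.** Start at the initial automaton state with zero timers. With probability at least $2^{-N-1}W_+^N$, the first $N+1$ periods are regular and the consistent guess succeeds in the first $N$. On that event $|\mathbf x|\ge\Gamma^N$ throughout the first slot of period $N+1$. This slot lasts at least $\delta/2$ and ends before time $2P(N+1)$. Therefore
$$\int_0^\infty\exp(-t)\,\langle|\mathbf x(t)|^2\rangle\,dt\ \ge\ \frac{\delta}{2\Pi}\sum_{N\ge0}\Big(\frac{\Gamma^2W_+}{\Pi}\Big)^N=\infty,$$
which gives case (b).

**Formulas far from satisfiable.** Start at any basis vector with any timers. Let $s_0$ end the initial partial period, and let $s_N$ end the $N$th full period. Define $Z_N$ using the full periods. For $s_N\le t<s_{N+1}$ we have $|\mathbf x(t)|\le G^2\Gamma^{N+1}Z_N$.

Suppose $B_N$ of the first $N$ full periods are irregular. Bound by 1 the contributions of the first period, of each irregular period, and of its successor. Since $Z_N^2\le G^NZ_N$,
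$$\langle Z_N^2\mid\text{Poisson events}\rangle\le G^{2N}\,W_-^{\,N-1-2B_N}.$$

The length $\Lambda$ of a period is gamma distributed with mean $P$ and rate at least 4, so $\langle\exp(2\Lambda)\rangle\le\exp(4P)$. By Cauchy–Schwarz,
$$\big\langle\exp(\Lambda)\,W_-^{-2\cdot\mathbb 1\{\text{irregular}\}}\big\rangle\le\exp(2P)\sqrt{3/2}\le\Pi.$$

The Poisson timings of different periods are independent. Consequently, with constants independent of $t$ and of the initial timers,
$$\exp(t)\,\langle|\mathbf x(t)|^2\rangle\le C+C\sum_{N\ge0}\Gamma^{2N}\langle\exp(s_{N+1})Z_N^2\rangle\le C+C'\sum_{N\ge0}\big(\Pi\Gamma^2G^2W_-\big)^N.$$
The ratio of this series is at most $4\Pi^2(64^2\vartheta^K)^E$, which is less than 1 by (21). Linearity now gives case (a). ∎
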